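# Sharp lower bounds on the large-sample covariance error of weighted Fisher divergences in Gaussian variational inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian approximations fitted with the Fisher or score-based divergence often understate posterior variances by more than those fitted with the Kullback-Leibler divergence (KLD). Both are weighted Fisher divergences, and Chen, Nott and Tan (2025) proposed exploring other weights. We determine how much this can achieve in the worst case. The weight may be any continuously differentiable, positive definite matrix function of the variational mean and covariance. We compare its standardized covariance error in trace norm with that of KLD, for full covariance approximations of smooth log-concave targets in fixed dimension $d\ge2$, as the sample size $n$ grows. There are three main findings. First, under exact optimization, every weight has a worst-case error ratio of at least $5/2$, and the score-based divergence attains this value. Second, under the batch approximation of Chen, Nott and Tan, the worst-case ratio is at least $1$, and the Fisher divergence attains this value. Third, a fixed linear combination of their two batch solutions lowers the relative covariance error from $O(n^{-1})$ to $O(n^{-2})$. For marginal variances, this correction also holds with sparse precision matrices whose zeros are shared by the Hessian of the log target.

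## 1. Introduction

Variational inference (VI) replaces an intractable posterior by the nearest member of a tractable family. When the family is Gaussian and the posterior is not, the result depends on how nearness is measured. The covariance is of particular concern, because it determines the reported uncertainty.

Divergences that compare gradients of log densities are an appealing alternative to the Kullback-Leibler divergence (KLD). They can control errors in posterior moments (Huggins et al., 2018), which suggests that minimizing them might improve moment estimates (Yang et al., 2019). For variances, the available evidence points the other way. Margossian et al. (2025) showed that the score-based divergence yields smaller mean-field variances than KLD for Gaussian targets. Chen et al. (2025) extended this to Fisher divergences with constant diagonal weights. They also proved a strict ordering of variances for one non-Gaussian family, and listed other weights as a direction for research. In this article, we ask whether any choice of weight can close the gap.

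### 1.1 Weight rules and their solutions

Let $p$ be a target density on $\mathbb R^d$, and let $q_\lambda$ be $\mathrm N(\mu,\Sigma)$ with $\lambda=(\mu,\Sigma)$. A *weight rule* is a continuously differentiable map $M(\mu,\Sigma)$ into the positive definite $d\times d$ matrices. It is part of the definition of the divergence, so it does not change with the target or the sample size. Writing $\|z\|_M^2=z^\top Mz$, set

$$
\hat S_M(\lambda\mid\lambda')=\mathrm E_{q_{\lambda'}}\Big\|\nabla_\theta\log\frac{q_\lambda(\theta)}{p(\theta)}\Big\|^2_{M(\lambda)},
\qquad S_M(\lambda)=\hat S_M(\lambda\mid\lambda).
$$

Then $S_M$ is a weighted Fisher divergence (Barp et al., 2019). The rule $M=I$ gives the Fisher divergence (FD; Hyvärinen, 2005), and $M=\Sigma$ gives the score-based divergence (SD; Cai et al., 2024).

Chen et al. (2025) optimize these objectives in two ways. The first uses unbiased gradients of $S_M$, and we call a stationary point of $S_M$ an *exact solution*. The second holds a batch of samples fixed while differentiating. Its expected gradient, at any batch size, is $\nabla_\lambda\hat S_M(\lambda\mid\lambda')$ evaluated at $\lambda'=\lambda$, and we call a zero of this field a *batch solution*. Following their notation, the batch versions of FD and SD are denoted by FDb and SDb. Our results concern these solutions, and so do not depend on the stepsizes or variance reduction used to find them.

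The closest work on large-sample accuracy is that of Katsevich and Rigollet (2024). They used a Hermite expansion to show that KLD has standardized errors $O(n^{-3/2})$ in the mean and $O(n^{-1})$ in the covariance, with explicit dependence on the dimension. Our expansion rests on the same separation of the score into affine and higher-order parts. To our knowledge, the corresponding error constants for weighted Fisher divergences have not been derived, and no lower bound covering all weight rules has been given.

We make four contributions, all for smooth log-concave targets in fixed dimension as $n\to\infty$. First, we show that the leading covariance errors of KLD, SDb, the best constant weight and SD are in the ratio $2:3:4:5$. Second, for full covariance matrices and $d\ge2$, we prove that exact solutions of every weight rule have a worst-case trace norm error at least $5/2$ times that of KLD. Hence SD is minimax. Third, in the same setting, we prove that the minimax ratio for batch solutions is $1$, attained by FDb. Finally, we show that combining FDb and SDb removes the leading error, which no single rule can do for all targets when $d\ge2$.

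Section 2 gives the error expansion and Section 3 derives the ordering of divergences. Sections 4 and 5 prove the lower bounds for exact and batch solutions. Section 6 treats the exceptional case $d=1$, and Section 7 presents the correction, allowing for sparse precision matrices. Section 8 concludes. The remaining proofs are in the supplement.

## 2. Covariance error for non-Gaussian targets

Let $U:\mathbb R^d\to\mathbb R$ be smooth and convex, with $U(0)=0$, $\nabla U(0)=0$ and $\nabla^2U(0)=\Sigma_0^{-1}\succ0$. Assume that each partial derivative of $U$, of any order, is bounded in absolute value by $ce^{c|x|}$ for some $c$. For $\nu\in\mathbb R^d$, we call

$$
p_n(\theta)\propto\exp\big[-nU\{(\theta-\nu)/\sqrt n\}\big]\tag{1}
$$

a *regular target*, and denote its mean and covariance by $\mu_*$ and $\Sigma_*$. This is a posterior proportional to $e^{-nU}$, expressed in units in which it converges to $\mathrm N(\nu,\Sigma_0)$. The choice of units is immaterial for rules that are free of $\mu$ and homogeneous in $\Sigma$, such as FD and SD.

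A sequence of solutions $(\hat\mu,\hat\Sigma)$ is *consistent* if it converges to $(\nu,\Sigma_0)$. Any other sequence fails to recover even the limiting Gaussian, so we consider only consistent ones.

Choose any $L$ with $LL^\top=\Sigma_0$, and standardize by $\theta=\nu+Lx$. In these coordinates the rule becomes

$$
M_L(\mu,\Sigma)=L^{-1}M(\nu+L\mu,L\Sigma L^\top)L^{-\top}.
$$

Let $M_0=M_L(0,I)$, and for symmetric $K$ let $\dot M[K]$ be the derivative of $M_L(0,I+tK)$ at $t=0$. Let $\Gamma_{ijk}$ be the third derivatives of $x\mapsto U(Lx)$ at zero, and let $\Gamma_k$ be the matrix $(\Gamma_{ijk})_{i,j}$. Define

$$
R(A)=\sum_{k=1}^d\Gamma_kA\Gamma_k,\qquad R=R(I).
$$

Then $R\succeq0$ and $\operatorname{tr}R=\sum_{i,j,k}\Gamma_{ijk}^2$. The target is *skewed* if $\Gamma\neq0$.

**Lemma 1.** *Consider a regular target and a weight rule $M$. Let $\gamma=1$ for exact solutions and $\gamma=0$ for batch solutions.*

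*(i) The minimizer of KLD satisfies $nL^{-1}(\Sigma_*-\hat\Sigma^{\rm KL})L^{-\top}=R/2+O(n^{-1})$.*

*(ii) Consistent sequences of solutions exist, and each of them satisfies*

$$
nL^{-1}(\Sigma_*-\hat\Sigma)L^{-\top}\to D:=R/2+X,\tag{2}
$$

*where $X$ is the unique symmetric matrix such that*

$$
\operatorname{tr}\{(M_0K+KM_0)X\}=\gamma\operatorname{tr}\{KR(M_0)\}+\tfrac12\operatorname{tr}(\dot M[K]R)\quad\text{for all symmetric }K.\tag{3}
$$

*(iii) If $M$ is smooth and free of $\mu$, the remainder in (2) is $O(n^{-1})$, and $\hat\mu-\mu_*=O(n^{-3/2})$.*

*(iv) Suppose $\nabla^2U(x)$ lies in a linear space $\mathcal S$ of symmetric matrices for all $x$. Then (i)–(iii) also hold for the variational family restricted to $\Sigma^{-1}\in\mathcal S$, with $X$ and $K$ in (3) restricted to $L^\top\mathcal SL$.*

By part (iii), the covariance is where the usual divergences first differ. Let $\|\cdot\|_1$ denote the trace norm, the sum of the absolute eigenvalues of a symmetric matrix. For a skewed target, parts (i) and (ii) give

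$$
\lim_{n\to\infty}\frac{\|L^{-1}(\Sigma_*-\hat\Sigma)L^{-\top}\|_1}{\|L^{-1}(\Sigma_*-\hat\Sigma^{\rm KL})L^{-\top}\|_1}=\frac{2\|D\|_1}{\operatorname{tr}R},\tag{4}
$$

which does not depend on the choice of $L$. When $D\succeq0$, it is also the limiting ratio of the errors in $\log\det\Sigma$.

For the full covariance family, let $\rho(M)$ and $\rho_b(M)$ be the suprema of (4) over skewed regular targets, for exact and batch solutions respectively. Let $\rho_\infty(M)$ be the analogue of $\rho(M)$ for the spectral norm $\|\cdot\|_\infty$, namely the supremum of $2\|D\|_\infty/\|R\|_\infty$.

The limit (4) depends on the target only through $(\nu,\Sigma_0,\Gamma)$. Every such triple, with $\Gamma$ a symmetric tensor, arises from a target satisfying

$$
\tfrac12\Sigma_0^{-1}\preceq\nabla^2U(x)\preceq2\Sigma_0^{-1}\quad\text{for all }x.\tag{5}
$$

To see this, take $U(Lx)=|x|^2/2+\chi(x/\delta)\sum\Gamma_{ijk}x_ix_jx_k/6$, where $\chi$ is smooth, compactly supported and equal to one near zero. The Hessian of the second term is uniformly $O(\delta)$ as $\delta\to0$. Thus all our lower bounds already hold on the strongly log-concave class (5).

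Throughout, $e_i$ denotes the $i$th coordinate vector, $J_{ii}=e_ie_i^\top$, and $J_{ij}=e_ie_j^\top+e_je_i^\top$ for $i\ne j$.

## 3. Ordering of divergences

We begin with the standard rules and with arbitrary constant weights, in the full covariance family.

**Theorem 1.** *Consider a regular target and consistent solutions.*

*(i) We have*

$$
\Sigma_*-\hat\Sigma=\frac{c}{4n}LRL^\top+O(n^{-2}),
$$

*where $c=2$ for KLD and FDb, $c=3$ for SDb, $c=4$ for exact solutions with the constant weight $M=\Sigma_0$, and $c=5$ for exact solutions of SD.*

*(ii) For exact solutions with any constant weight $M\succ0$, we have $D\succeq R/2$ and $\operatorname{tr}D\ge\operatorname{tr}R$.*

*Proof.* A constant weight has $\dot M=0$, so (3) gives $X=0$ for its batch solutions. If $M=\Sigma_0$, then $M_0=I$, and $X=R/2$ for exact solutions. If $M=\Sigma$, then $M_0=I$ and $\dot M[K]=K$, so $X=(2\gamma+1)R/4$. Part (i) now follows from Lemma 1.

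For (ii), equation (3) reads $M_0X+XM_0=R(M_0)$. Hence

$$
X=\int_0^\infty e^{-tM_0}R(M_0)e^{-tM_0}\,dt\succeq0.
$$

Choose $L$ so that $M_0=\operatorname{diag}(m_1,\dots,m_d)$. By the symmetry of $\Gamma$,

$$
\operatorname{tr}X=\frac12\operatorname{tr}\{M_0^{-1}R(M_0)\}=\frac14\sum_{i,j,k}\Gamma_{ijk}^2\Big(\frac{m_i}{m_j}+\frac{m_j}{m_i}\Big)\ge\frac12\operatorname{tr}R.\tag{6}
$$

Adding $\operatorname{tr}R/2$ completes the proof. ∎

Thus, for every skewed regular target, a constant weight at least doubles the leading error of KLD. This holds even if the weight is chosen with knowledge of the target.

For FD the loss is unbounded when $d\ge2$. Let $\Sigma_0$ have condition number $\kappa$, so that $m_1/m_d=\kappa$, and let the only nonzero entries of $\Gamma$ be $\Gamma_{11d}=\Gamma_{1d1}=\Gamma_{d11}=1$. By (6), the ratio (4) equals $1+(1+\kappa+\kappa^{-1})/3$.

### 3.1 Log transformed inverse gamma

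When $d=1$, all constant weights are equivalent, so FD has $c=4$. For every skewed regular target and all large $n$, we therefore obtain

$$
\hat\sigma^2_{\rm SD}<\hat\sigma^2_{\rm FD}<\hat\sigma^2_{\rm SDb}<\hat\sigma^2_{\rm KL}<\sigma_*^2.
$$

Theorem 3 of Chen et al. (2025) gives this ordering, without SDb, at every sample size for the log transformed inverse gamma target. That target corresponds to $U(x)=x+e^{-x}-1$, with $n$ equal to the shape parameter and $R=1$.

Their closed forms provide an independent check of our constants. In the original units, with $W_0$ the principal branch of the Lambert function and $\psi_1$ the trigamma function,

$$
\begin{aligned}
\sigma_*^2&=\psi_1(n)=n^{-1}+\tfrac12n^{-2}+O(n^{-3}),\qquad \hat\sigma^2_{\rm KL}=n^{-1},\\
\hat\sigma^2_{\rm FD}&=-2W_0\{-1/(2n+2)\}=n^{-1}-\tfrac12n^{-2}+O(n^{-3}),\\
\hat\sigma^2_{\rm SD}&=1-W_0\{en^2/(n+1)^2\}=n^{-1}-\tfrac34n^{-2}+O(n^{-3}).
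\end{aligned}
$$

The three leading deficits are in the ratio $2:4:5$.

## 4. Lower bound for exact optimization

A weight that varies with $\Sigma$ can offset the deficit through the last term of (3). For example, let $M=\Sigma^{-4}$ and $\Sigma_0=I$. Then $\dot M[K]=-4K$, and $D=0$ for every $\Gamma$. Consequently, no argument confined to a fixed $\Sigma_0$ can give a positive lower bound for all rules. The next theorem shows that such gains are always paid for at other values of $\Sigma_0$.

**Theorem 2.** *Let $d\ge2$. Every weight rule satisfies*

$$
\rho(M)\ge\frac52\qquad\text{and}\qquad\rho_\infty(M)\ge\frac52\Big(1-\frac1d\Big).
$$

*The first bound is attained by SD, whose global minimizers exist for large $n$ and are consistent under (5). The second is attained by $M=(\det\Sigma)^{-5/d}\Sigma$.*

For the lower bounds it suffices to consider $\nu=0$. Let $m_1(\Sigma)\ge\dots\ge m_d(\Sigma)>0$ be the eigenvalues of $\Sigma^{-1}M(0,\Sigma)$. At any $\Sigma_0$, we can choose $L$ so that $M_0=\operatorname{diag}(m_1,\dots,m_d)$. Taking $K=J_{jj}$ and $\gamma=1$ in (3) then gives

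$$
D_{jj}=\frac{R_{jj}}2+\frac{R(M_0)_{jj}}{2m_j}+\frac{\operatorname{tr}(\dot M[J_{jj}]R)}{4m_j}.\tag{7}
$$

We first show that a rule with finite ratio must stay comparable to a scalar multiple of $\Sigma$.

**Lemma 2.** *If $d\ge2$, then $m_1(\Sigma)/m_d(\Sigma)\le1+6\rho(M)$ for all $\Sigma\succ0$.*

*Proof.* Take $\Sigma_0=\Sigma$, and consider three tensors whose nonzero entries are respectively

$$
\Gamma_{111}=1;\qquad\Gamma_{ddd}=1;\qquad\Gamma_{11d}=\Gamma_{1d1}=\Gamma_{d11}=1.
$$

The corresponding matrices $R$ are $J_{11}$, $J_{dd}$ and $2J_{11}+J_{dd}$. The corresponding values of $R(M_0)_{dd}$ are $0$, $m_d$ and $m_1$. Denote the error matrices by $D^{(1)},D^{(2)},D^{(3)}$. The first and third terms of (7) are linear in $R$, so they cancel in

$$
D^{(3)}_{dd}-2D^{(1)}_{dd}-D^{(2)}_{dd}=\frac{m_1-m_d}{2m_d}.
$$

Since $|D_{dd}|\le\|D\|_1\le\rho(M)\operatorname{tr}R/2$, the left side is at most $3\rho(M)$. ∎

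We locate an unfavourable target by approximately maximizing $m_1/m_d$. For this we use the penalization device behind the maximum principles of Omori (1967) and Ekeland (1974). Let

$$
h(\Sigma)=\log(\operatorname{tr}\Sigma+\operatorname{tr}\Sigma^{-1}).
$$

The sublevel sets of $h$ are compact subsets of the positive definite cone. Also, $|\operatorname{tr}(LKL^\top)|\le\|K\|_\infty\operatorname{tr}(LL^\top)$, and the same holds with $L^{-\top}$ in place of $L$. Therefore

$$
\Big|\frac{d}{dt}h\{L(I+tK)L^\top\}\Big|_{t=0}\le\|K\|_\infty.\tag{8}
$$

*Proof of Theorem 2.* The two ratios are finite or infinite together, so assume they are finite. Fix $\eta>0$.

*Step 1: diagonal test tensors.* Given $\Sigma_0$, choose $L$ as above. For $C=\operatorname{diag}(c_1,\dots,c_d)\succ0$, define

$$
\phi_i(C)=\frac{M_L(0,C)_{ii}}{c_i},\qquad b_{ij}=\frac{\partial\log\phi_i}{\partial c_j}\Big|_{C=I}.
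$$

Each $\phi_i$ is a Rayleigh quotient of $M_L(0,C)$ relative to $C$. Hence

$$
m_d(LCL^\top)\le\phi_i(C)\le m_1(LCL^\top),\qquad\phi_i(I)=m_i.\tag{9}
$$

Moreover, $\dot M[J_{jj}]_{ii}=m_i(b_{ij}+\delta_{ij})$. Let $\Gamma_{iii}=t_i$ for each $i$, with all other entries zero. Then $R=\operatorname{diag}(t_i^2)$ and $R(M_0)=\operatorname{diag}(m_it_i^2)$, so (7) becomes

$$
4D_{jj}=5t_j^2+\sum_{i=1}^dt_i^2\frac{m_i}{m_j}b_{ij}.\tag{10}
$$

*Step 2: the trace norm.* By Lemma 2, $\log(m_1/m_d)$ is bounded, and it is continuous. Thus $\log(m_1/m_d)-\eta h$ has a maximizer, which we take as $\Sigma_0$. By (9), the differentiable function

$$
\log\phi_1(C)-\log\phi_d(C)-\eta h(LCL^\top)
$$

is maximized at $C=I$. Together with (8), this gives $|b_{1j}-b_{dj}|\le\eta$ for all $j$.

Put $\kappa=m_1/m_d$. Apply (10) with $t=e_1$ and then with $t=e_d$. In both cases $\operatorname{tr}R=1$ and $\|D\|_1\ge|D_{11}-D_{dd}|$, so

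$$
2\rho(M)\ge5+b_{11}-\kappa b_{1d},\qquad2\rho(M)\ge5+b_{dd}-b_{d1}/\kappa.
$$

Adding $\kappa$ times the second inequality to the first yields

$$
2(1+\kappa)\rho(M)\ge5(1+\kappa)+(b_{11}-b_{d1})-\kappa(b_{1d}-b_{dd})\ge(5-\eta)(1+\kappa).
$$

Letting $\eta\to0$ proves the first bound.

*Step 3: the spectral norm.* Now let $\Sigma_0$ maximize $\sum_i\log(m_i/m_d)-\eta h$, which is again possible by Lemma 2. By (9),

$$
\log\det\{C^{-1}M_L(0,C)\}-d\log\phi_d(C)-\eta h(LCL^\top)
$$

is maximized at $C=I$. Differentiating in $c_d$ and using (8) gives

$$
\sum_{i<d}b_{id}\le(d-1)b_{dd}+\eta.
$$

With $t=e_d$, equation (10) gives $b_{dd}\le2\rho_\infty(M)-5$. With $t_d=0$ and $t_i^2=m_d/m_i$ for $i<d$, we have $\|R\|_\infty\le1$, so

$$
\sum_{i<d}b_{id}=4D_{dd}\ge-2\rho_\infty(M).
$$

Combining the three inequalities gives $2d\rho_\infty(M)\ge5(d-1)-\eta$. Letting $\eta\to0$ proves the second bound.

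*Step 4: attainment.* SD has $D=5R/4$ by Theorem 1, and its global minimizers are treated in Section S2. For $M=(\det\Sigma)^{-5/d}\Sigma$, we have $M_0=I$ and $\dot M[K]=K-(5/d)(\operatorname{tr}K)I$, up to a common positive factor. Then (3) gives

$$
D=\tfrac54\{R-(\operatorname{tr}R/d)I\}.
$$

Since $R\succeq0$, each of its eigenvalues differs from their average by at most $(1-1/d)\|R\|_\infty$. ∎

Thus SD is minimax in trace norm, and is within a factor $d/(d-1)$ of minimax in spectral norm. The determinant rule achieves its spectral gain only through stationary points. Under (5), its divergence tends to zero along $\Sigma=sI$ as $s\to\infty$, so it has no global minimizer for a non-Gaussian target.

## 5. Lower bound for batch approximation

Batch solutions lack the term $R(M_0)$ in (3), and they can be considerably more accurate. FDb matches KLD by Theorem 1, and other rules can do better on particular targets.

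For example, take $M=\Sigma^{-2}$, and choose $L$ with $L^\top L=\operatorname{diag}(s_1,\dots,s_d)$. Then $M_0=\operatorname{diag}(s_i^{-3})$ and $\dot M[K]_{ij}=-K_{ij}(s_i+s_j)/(s_is_j)^2$. Equation (3) with $\gamma=0$ gives

$$
D_{ij}=\frac{R_{ij}}2\cdot\frac{(s_i-s_j)^2}{s_i^2-s_is_j+s_j^2}.
$$

The second factor is always below one. However, it approaches one as $s_i/s_j\to\infty$. The next theorem shows that no rule gains a uniform factor in trace norm.

**Theorem 3.** *Let $d\ge2$. Every weight rule satisfies $\rho_b(M)\ge1$, with equality for FDb.*

The argument of Section 4 is unavailable, because $m_1/m_d$ can now be unbounded, as it is for FDb. We use instead an integration by parts against a Wishart density, of the kind studied by Haff (1979). For a map $Z$ from positive definite to symmetric matrices, let $\operatorname{div}Z$ be the trace of its derivative, regarded as a linear map on symmetric matrices.

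**Lemma 3.** *Suppose $Z$ is continuously differentiable, with $Z(\Sigma)\succeq0$ and $\operatorname{tr}\{\Sigma^{-1}Z(\Sigma)\}=1$ for all $\Sigma\succ0$. Then $\sup_\Sigma\operatorname{div}Z(\Sigma)\ge1$.*

*Proof.* Suppose that $\operatorname{div}Z\le1-2\alpha$ everywhere, for some $\alpha>0$. The function

$$
\pi(\Sigma)=(\det\Sigma)^{\alpha-1}e^{-\operatorname{tr}\Sigma}
$$

is integrable, being proportional to a Wishart density with $d-1+2\alpha$ degrees of freedom. Moreover,

$$
\operatorname{div}(\pi Z)=\pi\,(\operatorname{div}Z+\alpha-1-\operatorname{tr}Z)\le-\alpha\pi.
$$

Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to one on $(-\infty,1]$ and zero on $[2,\infty)$. For $\eta>0$, the function $\chi(\eta h)$ has compact support in the cone. Since $\|\Sigma^{-1/2}Z\Sigma^{-1/2}\|_\infty\le1$, (8) shows that the derivative of $h$ along $Z$ is at most one in absolute value. Hence

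$$
0=\int\operatorname{div}\{\chi(\eta h)\pi Z\}\le-\alpha\int\chi(\eta h)\pi+\eta\sup|\chi'|\int\pi.
$$

As $\eta\to0$, the right side tends to $-\alpha\int\pi<0$, a contradiction. ∎

*Proof of Theorem 3.* Equality for FDb follows from Theorem 1. Suppose that some rule has $\rho:=\rho_b(M)<1$. Write $M=M(0,\Sigma)$, and define

$$
P=M\Sigma^{-1}M\Sigma^{-1}M,\qquad Z=P/\operatorname{tr}(\Sigma^{-1}P).
$$

This field satisfies the assumptions of Lemma 3. We obtain a contradiction by showing that

$$
\operatorname{div}Z\le1-(1-\rho)(d-1)\quad\text{everywhere}.\tag{11}
$$

*Step 1: normalization.* Fix $\Sigma_0$. The field built from $M_L$ in the same way is $C\mapsto L^{-1}Z(LCL^\top)L^{-\top}$. Its derivative at $I$ is conjugate to that of $Z$ at $\Sigma_0$, and so has the same trace. Multiplying $M$ by a positive constant changes neither $Z$ nor $\rho$. We may therefore work at $\Sigma=I$, with

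$$
M_0=\operatorname{diag}(m_i),\qquad m_1\ge\dots\ge m_d,\qquad w_i:=m_i^3,\qquad\sum_iw_i=1.
$$

For $i<j$, put $\kappa_{ij}=m_i/m_j$. With dots denoting derivatives at $I$, the product rule gives

$$
\begin{aligned}
\dot P[K]_{ij}&=(m_i^2+m_im_j+m_j^2)\dot M[K]_{ij}-m_im_j(m_i+m_j)K_{ij},\\
\dot Z[K]&=\dot P[K]-M_0^3\{\operatorname{tr}\dot P[K]-\operatorname{tr}(KM_0^3)\}.
\end{aligned}\tag{12}
$$

The quantity to be bounded is $\operatorname{div}Z=\sum_{i\le j}\dot Z[J_{ij}]_{ij}$.

*Step 2: a contraction.* Every symmetric $Y$ can be written uniquely as $M_0K+KM_0$ with $K$ symmetric. Define the linear map $\mathcal A(Y)=Y+\dot M[K]$. For a unit vector $v$, the tensor $\Gamma_{ijk}=v_iv_jv_k$ has $R=vv^\top$. By (3) with $\gamma=0$,

$$
|v^\top\mathcal A(Y)v|=2|\operatorname{tr}(YD)|\le2\|Y\|_\infty\|D\|_1\le\rho\|Y\|_\infty.
$$

Hence $\|\mathcal A(Y)\|_\infty\le\rho\|Y\|_\infty$. In particular, $\mathcal A(J_{ij})_{ij}\le\rho$ for $i<j$.

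Put $A_{ij}=\mathcal A(J_{jj})_{ii}$ for all $i,j$. Taking $Y$ diagonal with entries $\pm1$ shows that $\sum_j|A_{ij}|\le\rho<1$ for every $i$.

*Step 3: off-diagonal terms.* For $i<j$, we have $\dot M[J_{ij}]_{ij}=(m_i+m_j)\{\mathcal A(J_{ij})_{ij}-1\}$. Since

$$
(m_i^2+m_im_j+m_j^2)(m_i+m_j)\ge w_i+w_j,\qquad m_im_j(m_i+m_j)\ge w_i/\kappa_{ij},
$$

equation (12) yields

$$
\sum_{i<j}\dot Z[J_{ij}]_{ij}\le-(1-\rho)(d-1)-\sum_{i<j}\frac{w_i}{\kappa_{ij}}.\tag{13}
$$

*Step 4: diagonal terms.* We have $\dot M[J_{jj}]_{ii}=2m_j(A_{ij}-\delta_{ij})$, so $\dot P[J_{jj}]_{ii}=6m_i^2m_jA_{ij}-8w_i\delta_{ij}$. Using $1-\sum_iw_i^2=2\sum_{i<j}w_iw_j$, we obtain

$$
\begin{aligned}
\sum_j\dot Z[J_{jj}]_{jj}&=\sum_{i,j}(\delta_{ij}-w_j)\dot P[J_{jj}]_{ii}+\sum_jw_j^2\\
&=1-18\sum_{i<j}w_iw_j+6\sum_{i,j}(\delta_{ij}-w_j)m_i^2m_jA_{ij}.
\end{aligned}
$$

In the last sum, the coefficient of $A_{ii}$ is $\sum_{k\ne i}w_iw_k$. For $j\ne i$, the coefficient of $A_{ij}$ is $-w_iw_jm_j/m_i$. Every coefficient in row $i$ is therefore bounded in absolute value by

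$$
\sum_{k\ne i}w_iw_k\max(1,m_k/m_i).
$$

These bounds sum over $i$ to $\sum_{i<j}w_iw_j(1+\kappa_{ij})$. As $\sum_j|A_{ij}|\le1$, it follows that

$$
\sum_j\dot Z[J_{jj}]_{jj}\le1+6\sum_{i<j}w_iw_j(\kappa_{ij}-2)\le1+\sum_{i<j}\frac{w_i}{\kappa_{ij}}.\tag{14}
$$

The last step uses $6(\kappa-2)\le\kappa^2$, valid for all real $\kappa$, and $w_j=w_i\kappa_{ij}^{-3}\le\kappa_{ij}^{-3}$. Adding (13) and (14) proves (11). ∎

## 6. Univariate targets

The assumption $d\ge2$ cannot be dropped from Theorems 2 and 3. Nevertheless, KLD keeps a worst-case advantage over exact optimization in one dimension, if the divergence is required to have a global minimizer.

**Theorem 4.** *Let $d=1$.*

*(i) The rule $M=\Sigma^{-4}$ has $\rho(M)=0$, and the rule $M=\Sigma^{-2}$ has $\rho_b(M)=0$.*

*(ii) If $\rho(M)<3/2$, then $S_M$ has no global minimizer for any non-Gaussian target satisfying (5).*

*(iii) The rule $M=\Sigma^{-1}$ has $\rho(M)=3/2$. Under (5), its global minimizers exist for large $n$ and are consistent.*

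*Proof.* Let $\alpha=\partial\log M/\partial\log\Sigma$ at $(\nu,\Sigma_0)$. Then (3) gives $D=(2+2\gamma+\alpha)R/4$. This yields (i) and the ratio in (iii). Global minimizers in (iii) are treated in Section S2.

If $\rho(M)<3/2$, then $\alpha\le2\rho(M)-4<-1$ everywhere. Hence $\Sigma M(0,\Sigma)\to0$ as $\Sigma\to\infty$. Under (5) the target score is Lipschitz, so $S_M(0,\Sigma)=O\{\Sigma M(0,\Sigma)\}\to0$. For a non-Gaussian target, $S_M$ is everywhere positive, and so its infimum is not attained. ∎

## 7. Covariance correction for sparse Gaussian approximations

The lower bounds concern the solution of a single objective. By Theorem 1, the leading errors of FDb and SDb are multiples of the same matrix, so they can be cancelled by extrapolation in the manner of Richardson. This also works for the sparse precision matrices used by Chen et al. (2025).

**Theorem 5.** *Let $\mathcal S$ consist of the symmetric matrices that vanish on a prescribed, possibly empty, set of off-diagonal entries. Suppose the target is regular and $\nabla^2U(x)\in\mathcal S$ for all $x$. Let $\hat\Sigma^{\rm FDb}$ and $\hat\Sigma^{\rm SDb}$ be consistent batch solutions in the family $\Sigma^{-1}\in\mathcal S$. Then*

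$$
\big(3\hat\Sigma^{\rm FDb}-2\hat\Sigma^{\rm SDb}\big)_{ij}=(\Sigma_*)_{ij}+O(n^{-2})
$$

*for every entry $(i,j)$ that is unconstrained in $\mathcal S$. In particular, this holds for every marginal variance.*

*Proof.* Apply parts (iii) and (iv) of Lemma 1. For FDb, $X=0$. For SDb, $\operatorname{tr}(KX)=\operatorname{tr}(KR)/4$ for all $K\in L^\top\mathcal SL$. If $(i,j)$ is unconstrained, we may take $K=L^\top J_{ij}L$, which gives $(LXL^\top)_{ij}=(LRL^\top)_{ij}/4$.

Write $u=(LRL^\top)_{ij}/(4n)$. The $(i,j)$ entries of the two solutions are then $(\Sigma_*)_{ij}-2u+O(n^{-2})$ and $(\Sigma_*)_{ij}-3u+O(n^{-2})$. The term $u$ cancels in the stated combination. ∎

Other ways of correcting an approximate posterior include linear response (Giordano et al., 2018) and perturbative expansions (Opper et al., 2013). The correction above needs only the two fitted covariances, and neither fit uses a Hessian.

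As an illustration, return to the target of Section 3.1. By (S4) in the supplement, an SDb solution makes the target score have mean zero and variance $1/\sigma^2$ under $q$. In the original units, this reduces to $\sigma^2(e^{\sigma^2}-1)=n^{-2}$. Table 1 gives the results at the shape parameter $n=3.01$ used by Chen et al. (2025).

| | SD | FD | SDb | KLD and FDb | Corrected |
|---|---|---|---|---|---|
| $\hat\sigma^2/\sigma_*^2$ | 0.674 | 0.732 | 0.781 | 0.845 | **0.972** |

*Table 1. Variance ratios for the log transformed inverse gamma target. The SD, FD and KLD values are from Chen et al. (2025).*

## 8. Conclusion

We have determined the best worst-case covariance accuracy available from a weight rule, for full covariance approximations of regular targets as $n\to\infty$. In trace norm and for $d\ge2$, it is $5/2$ times the error of KLD under exact optimization, and equal to the error of KLD under batch approximation. The two weights studied by Chen et al. (2025) attain these limits, SD in the first case and FD in the second. The bias in the batch gradient is therefore helpful in this regime, and combining the two batch solutions gains a further order in $n$.

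Several questions remain. Our lower bounds use targets with arbitrary $\Sigma_0$. They do not cover weights that depend on $\theta$, on $n$ or on a pilot estimate, nor sparse variational families. We also keep the dimension fixed while the information on every coordinate grows, which excludes hierarchical models with many small groups. Finally, our results describe the solutions themselves, and leave open the convergence and Monte Carlo error of the algorithms that compute them.

## References

Barp, A., Briol, F.-X., Duncan, A., Girolami, M. and Mackey, L. (2019). Minimum Stein discrepancy estimators. *Advances in Neural Information Processing Systems* 32.

Cai, D., Modi, C., Pillaud-Vivien, L., Margossian, C. C., Gower, R. M., Blei, D. M. and Saul, L. K. (2024). Batch and match: black-box variational inference with a score-based divergence. arXiv:2402.14758.

Challis, E. and Barber, D. (2013). Gaussian Kullback-Leibler approximate inference. *Journal of Machine Learning Research* 14, 2239–2286.

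Chen, A., Nott, D. J. and Tan, L. S. L. (2025). Weighted Fisher divergence for high-dimensional Gaussian variational inference. arXiv:2503.04246.

Ekeland, I. (1974). On the variational principle. *Journal of Mathematical Analysis and Applications* 47, 324–353.

Giordano, R., Broderick, T. and Jordan, M. I. (2018). Covariances, robustness, and variational Bayes. *Journal of Machine Learning Research* 19(51), 1–49.

Haff, L. R. (1979). An identity for the Wishart distribution with applications. *Journal of Multivariate Analysis* 9, 531–544.

Huggins, J. H., Campbell, T., Kasprzak, M. and Broderick, T. (2018). Practical bounds on the error of Bayesian posterior approximations: a nonasymptotic approach. arXiv:1809.09505.

Hyvärinen, A. (2005). Estimation of non-normalized statistical models by score matching. *Journal of Machine Learning Research* 6, 695–709.

Katsevich, A. and Rigollet, P. (2024). On the approximation accuracy of Gaussian variational inference. *Annals of Statistics* 52. arXiv:2301.02168.

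Margossian, C. C., Pillaud-Vivien, L. and Saul, L. K. (2025). Variational inference for uncertainty quantification: an analysis of trade-offs. *Journal of Machine Learning Research* 26. arXiv:2403.13748.

Omori, H. (1967). Isometric immersions of Riemannian manifolds. *Journal of the Mathematical Society of Japan* 19, 205–214.

Opper, M. and Archambeau, C. (2009). The variational Gaussian approximation revisited. *Neural Computation* 21, 786–792.

Opper, M., Paquet, U. and Winther, O. (2013). Perturbative corrections for approximate inference in Gaussian latent variable models. *Journal of Machine Learning Research* 14, 2857–2898.

Tierney, L. and Kadane, J. B. (1986). Accurate approximations for posterior moments and marginal densities. *Journal of the American Statistical Association* 81, 82–86.

Yang, Y., Martin, R. and Bondell, H. (2019). Variational approximations using Fisher divergence. arXiv:1905.05284.

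# Supplementary Material

## S1. Proof of Lemma 1

We work in standardized coordinates, so that $\nu=0$ and $\Sigma_0=I$, and write $M$ for $M_L$ and $\mathcal S$ for $L^\top\mathcal SL$. We prove the lemma in the form (iv), which includes the case where $\mathcal S$ contains all symmetric matrices. Note that $I=\nabla^2U(0)\in\mathcal S$.

Put $\epsilon=n^{-1/2}$. The target is proportional to $e^{-V_\epsilon}$, where

$$
V_\epsilon(x)=\epsilon^{-2}U(\epsilon x)=\int_0^1(1-t)\,x^\top\nabla^2U(t\epsilon x)x\,dt.
$$

The integral defines $V_\epsilon$ smoothly for all real $\epsilon$, with $V_0(x)=|x|^2/2$ and $V_{-\epsilon}(x)=V_\epsilon(-x)$. By the growth assumption, all Gaussian expectations of derivatives of $V_\epsilon$ used below are smooth in $(\lambda,\epsilon)$.

Parametrize $q$ by $\lambda=(\mu,\Omega)$, where $\Omega=\Sigma^{-1}\in\mathcal S$, and let $\lambda_0=(0,I)$. Define

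$$
a=\mathrm E_q\nabla V_\epsilon,\qquad\Delta=\mathrm E_q\nabla^2V_\epsilon-\Omega,\qquad\xi(\lambda,\epsilon)=(a,\Delta)\in\mathbb R^d\times\mathcal S.
$$

Then

$$
\xi(\lambda,0)=(\mu,I-\Omega).\tag{S1}
$$

### S1.1 Posterior moments and the KLD solution

This part is a Laplace expansion of the classical kind (Tierney and Kadane, 1986), included for completeness.

For small $|\epsilon|$, we have $V_\epsilon\ge1/4$ on the unit sphere. Convexity then gives $V_\epsilon(x)\ge|x|/4$ for $|x|\ge1$. The first four $\epsilon$-derivatives of $V_\epsilon$ and $\nabla V_\epsilon$ are bounded by a polynomial in $|x|$ times $e^{c|\epsilon x|}$. Hence the moments of the target are $C^4$ in $\epsilon$ near zero, and the expansions and integrations by parts below are justified by dominated convergence.

Let $\Xi_{ijkl}$ be the fourth derivatives of $U$ at zero. Put $\tau_k=\operatorname{tr}\Gamma_k$ and $Q_{ij}=\sum_k\Xi_{ijkk}$. We have

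$$
\partial_iV_\epsilon=x_i+\frac\epsilon2x^\top\Gamma_ix+\frac{\epsilon^2}6\sum_{j,k,l}\Xi_{ijkl}x_jx_kx_l+O(\epsilon^3).
$$

With $y=x-\mu_*$, integration by parts gives

$$
\mathrm E_p\,\partial_iV_\epsilon=0,\qquad\operatorname{cov}_p(\partial_iV_\epsilon,y_jy_k)=0,\qquad\mathrm E_p(y_j\partial_iV_\epsilon)=\delta_{ij}.
$$

The first identity yields $\mu_*=-\epsilon\tau/2+O(\epsilon^2)$. The second yields $\mathrm E_p(y_iy_jy_k)=-\epsilon\Gamma_{ijk}+O(\epsilon^2)$. Substituting both in the third, and using $\operatorname{tr}(\Gamma_i\Gamma_j)=R_{ij}$, we obtain

$$
\Sigma_*=I+\frac{\epsilon^2}2\Big(\sum_k\tau_k\Gamma_k-Q+R\Big)+O(\epsilon^3).
$$

The stationarity condition for KLD over all Gaussians is $\xi=0$ (Opper and Archambeau, 2009). By (S1) and the implicit function theorem, this equation has a smooth solution $\lambda^{\rm KL}(\epsilon)\in\mathbb R^d\times\mathcal S$ passing through $\lambda_0$. Since $V_\epsilon$ is convex, with positive definite Hessian near zero, KLD is strictly convex in $(\mu,\Sigma^{1/2})$ (compare Challis and Barber, 2013). This solution is therefore its unique minimizer, with or without the restriction to $\mathcal S$.

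Expanding $\xi=0$ gives

$$
\hat\mu^{\rm KL}=-\frac\epsilon2\tau+O(\epsilon^2),\qquad\hat\Omega^{\rm KL}=I+\epsilon\sum_k\hat\mu^{\rm KL}_k\Gamma_k+\frac{\epsilon^2}2Q+O(\epsilon^3).
$$

Inverting the second expression shows that $\Sigma_*-\hat\Sigma^{\rm KL}=\epsilon^2R/2+O(\epsilon^3)$. Both covariances are even $C^4$ functions of $\epsilon$, so the remainder is $O(\epsilon^4)$. This proves (i).

### S1.2 Equations for exact and batch solutions

Let $\zeta=\nabla V_\epsilon-a-(\mathrm E_q\nabla^2V_\epsilon)(x-\mu)$. By Gaussian integration by parts, $\zeta$ is the residual from projecting $\nabla V_\epsilon$ onto affine functions in $L^2(q)$. Since $\nabla\log(q/p)=a+\Delta(x-\mu)+\zeta$, we have

$$
S_M=\operatorname{tr}(MG),\qquad G=aa^\top+\Delta\Sigma\Delta+N,\qquad N=\mathrm E_q(\zeta\zeta^\top).\tag{S2}
$$

Write $\nabla V_\epsilon=x+\epsilon v_\epsilon(x)$, where $v_\epsilon$ is smooth and $v_{0,i}(x)=x^\top\Gamma_ix/2$. The term $x$ is affine and does not contribute to $\zeta$. Hence $N=\epsilon^2\tilde N(\lambda,\epsilon)$ with $\tilde N$ smooth. The covariance formula for Gaussian quadratic forms gives

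$$
\tilde N_{ij}(\lambda,0)=\tfrac12\operatorname{tr}(\Gamma_i\Sigma\Gamma_j\Sigma).
$$

For $(u,K)\in\mathbb R^d\times\mathcal S$, let a prime denote differentiation along $(\mu+tu,\Omega-tK)$ at $t=0$. Then $\Sigma'=\Sigma K\Sigma$. At $(\lambda_0,0)$, we have

$$
\tilde N=R/2,\qquad\operatorname{tr}(M_0\tilde N')=\sum_{i,j}(M_0)_{ij}\operatorname{tr}(\Gamma_iK\Gamma_j)=\operatorname{tr}\{KR(M_0)\}.
$$

By (S2), the derivative of the exact objective is

$$
2a^\top Ma'+2\operatorname{tr}(M\Delta'\Sigma\Delta)+\operatorname{tr}(M\Delta\Sigma'\Delta)+\operatorname{tr}(MN')+\operatorname{tr}(M'G).\tag{S3}
$$

For the batch objective the sampling density is fixed, and the derivative of $\nabla\log(q/p)$ is $\Omega u+K(x-\mu)$. The batch derivative is therefore

$$
2a^\top M\Omega u+2\operatorname{tr}(MK\Sigma\Delta)+\operatorname{tr}(M'G).\tag{S4}
$$

By (S1), $(a',\Delta')=(u,K)$ when $\epsilon=0$. Since $M$ is continuously differentiable, both (S3) and (S4) have the form

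$$
2a^\top M_0u+2\operatorname{tr}(M_0K\Delta)+\epsilon^2\ell(u,K)+o(|\xi|+\epsilon^2)\tag{S5}
$$

as $(\lambda,\epsilon)\to(\lambda_0,0)$, uniformly over unit directions $(u,K)$. Here $\ell$ is a fixed linear functional, and $\ell(0,K)$ is the right side of (3). The first two terms of (S5) form an inner product of $(u,K)$ with $\xi$.

### S1.3 Existence and expansion of solutions

At $\epsilon=0$, the choice $(u,K)=\xi(\lambda,0)$ is the outward radial direction from $\lambda_0$. By (S5), the derivative in this direction is positive on every sufficiently small sphere about $\lambda_0$. For each such sphere, continuity preserves this positivity for small $\epsilon$. Brouwer's theorem then gives a solution inside the sphere. Hence consistent sequences exist.

Along any consistent sequence, (S5) vanishes in all directions. Taking $(u,K)$ parallel to $\xi$ gives $|\xi|=O(\epsilon^2)$. Taking $u=0$ then gives $\Delta/\epsilon^2\to-X$, with $X$ as in (3). The matrix $X$ exists and is unique because the left side of (3) is an inner product of $K$ and $X$.

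Since $\xi(\lambda^{\rm KL},\epsilon)=0$, (S1) and the mean value theorem give

$$
\xi(\hat\lambda,\epsilon)=(\hat\mu-\hat\mu^{\rm KL},\ \hat\Omega^{\rm KL}-\hat\Omega)+O(\epsilon|\hat\lambda-\lambda^{\rm KL}|).
$$

Thus $\hat\lambda-\lambda^{\rm KL}=O(\epsilon^2)$, and

$$
\hat\Sigma-\hat\Sigma^{\rm KL}=\hat\Sigma(\hat\Omega^{\rm KL}-\hat\Omega)\hat\Sigma^{\rm KL}=-\epsilon^2X+o(\epsilon^2).
$$

Together with (i), this proves (ii).

Finally, suppose $M$ is smooth and free of $\mu$. By (S1) and (S5), the equations defining a solution have a nonsingular Jacobian at $(\lambda_0,0)$. The solution near $\lambda_0$ is therefore unique and smooth in $\epsilon$. The set of solutions is invariant under $(\mu,\epsilon)\mapsto(-\mu,-\epsilon)$, so $\hat\Sigma$ is even in $\epsilon$ and $\hat\mu$ is odd.

It follows that $\Sigma_*-\hat\Sigma=\epsilon^2D+O(\epsilon^4)$. The difference $\hat\mu-\mu_*$ is odd and $O(\epsilon^2)$, and hence $O(\epsilon^3)$. This proves (iii). ∎

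## S2. Global minimizers in Theorems 2 and 4

Assume (5) and use standardized coordinates. Then $H=\mathrm E_q\nabla^2V_\epsilon$ satisfies $I/2\preceq H\preceq2I$, and $|\nabla V_\epsilon(x)|\le2|x|$. Strong convexity gives

$$
|\mu|/2\le|a(\mu,\Sigma)-a(0,\Sigma)|\le|a(\mu,\Sigma)|+2(\operatorname{tr}\Sigma)^{1/2}.\tag{S6}
$$

For SD, (S2) implies

$$
S_M\ge a^\top\Sigma a+\operatorname{tr}\{(\Sigma^{1/2}H\Sigma^{1/2}-I)^2\}.
$$

Thus $S_M\le1/4$ forces $I/4\preceq\Sigma\preceq3I$ and $|a|\le1$.

For $d=1$ and $M=\Sigma^{-1}$, standardization changes the rule only by a constant factor, which we drop. Then (S2) implies $S_M\ge a^2/\Sigma+(H-\Sigma^{-1})^2$. Thus $S_M\le1/16$ forces $4/9\le\Sigma\le4$ and $|a|\le1/2$.

In both cases, (S6) places the sublevel set inside a compact set of parameters that does not depend on $\epsilon$. Since $S_M(\lambda_0)\to0$ as $\epsilon\to0$, global minimizers exist for small $\epsilon$. By joint continuity in $(\lambda,\epsilon)$, each of their limit points has zero divergence from $\mathrm N(0,I)$, and therefore equals $\lambda_0$. The global minimizers are thus consistent exact solutions. ∎
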